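# On the fill of incomplete Cholesky preconditioners for sparse positive definite matrices and three-by-three block saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner of Aslani, Salkuyeh and Beik for three-by-three block saddle point problems needs an easily inverted approximation $S$ of a Schur complement $M$. We study how good $S$ can be if it has a sparse Cholesky factor whose ordering, pattern and entries are chosen freely. Let $M$ be positive definite of order $m$, with at most a fixed, sufficiently large number of nonzeros per row. Reducing its condition number from $\kappa$ to $K\ge4$ then costs, in the worst case, $\exp(\sqrt{\kappa/K})$ nonzeros per row, up to a constant and a logarithmic factor in the exponent. There are also polynomially conditioned sparse matrices for which a bounded preconditioned condition number requires $\Omega(m^2)$ nonzeros. On three-dimensional grids with a bounded number of unknowns per node, the corresponding bound is $\Omega(m^{4/3})$. Both match complete factorization. The first lower bound persists under any sufficiently small proportion of constraints, and under $l$ constraints the other two are divided by $l+1$. The bounds concern condition numbers and stationary iterations, not GMRES step counts.

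## 1. Introduction

We are concerned with the sparse linear system

$$
\mathcal B\mathbf x\equiv\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}\mathbf x=\mathbf b, \tag{1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank. Block preconditioners for this problem were given by Huang and Ma [13] and by Xie and Li [25]; see [2] for recent inexact variants. Aslani, Salkuyeh and Beik [1] introduced

$$
\mathcal P=\begin{pmatrix}A&B^T&0\\0&S&-C^T\\0&C&0\end{pmatrix},
$$

together with the stationary method whose iteration matrix is $\mathcal G=I-\mathcal P^{-1}\mathcal B$. Here $S$ is an SPD approximation of $M=BA^{-1}B^T$. Their spectral analysis shows that, for $l<m$, the quality of $S$ is measured by

$$
\kappa_C(M,S)=\max_{0\ne y\in\operatorname{null}(C)}\frac{y^TMy}{y^TSy}\Big/\min_{0\ne y\in\operatorname{null}(C)}\frac{y^TMy}{y^TSy}.
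$$

We also allow $l=0$, which gives the usual spectral condition number of $S^{-1}M$.

The choice $S=M$ is ideal but can be expensive, and the experiments in [1] use diagonal matrices. The goal described there is an optimal preconditioner, with linear work per step and convergence independent of the size. The standard compromise between these two choices is incomplete Cholesky factorization [22]. To cover all of its variants at once, let $\operatorname{fill}(S)$ be the least number of nonzeros in a Cholesky factor of $S$, over all orderings. We ask how small $\kappa_C(M,S)$ can be for a given value of $\operatorname{fill}(S)$.

For important special classes the answer is favourable. Lee, Peng and Spielman [17] proved that every diagonally dominant SPD matrix admits a bounded condition number with fill $O(m)$. Schäfer, Sullivan and Owhadi [24] obtained nearly linear fill for elliptic problems.

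The known negative results are of other kinds. The classical fill bounds [8, 11, 18] concern exact elimination, and those of Kumar and Volk [15] concern exact factorization. The hardness results in [3, 16] are reductions between problems, while [7] treats algorithms restricted to matrix–vector products. We know of no earlier superlinear lower bound for approximate Cholesky factors of sparse matrices that holds for all orderings and all values of the entries.

We prove the following for SPD matrices with at most a fixed, sufficiently large number of nonzeros per row. The statements are given here for $l=0$.

* Let $4\le K\le\kappa$ and $g=\kappa/K$. The worst-case fill per row needed to reduce the condition number from $\kappa$ to $K$ lies between $\frac12e^{c\sqrt g}$ and $e^{c'\sqrt g\log(2g)}$.
* For some polynomially conditioned matrices, a bounded preconditioned condition number requires fill $\Omega(m^2)$.
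* For some such matrices on three-dimensional grids, with a bounded number of unknowns per node, it requires fill $\Omega(m^{4/3})$. This is the fill of nested dissection.

Theorems 2 and 5 include the constraint $C$.

Our examples have the form $M=T^TT+\delta I$. They have sparse rectangular factors, so the obstruction lies in triangularity. Sparse matrices with a complicated near-null space were used against sparse changes of basis by Kelner, Koehler, Meka and Rohatgi [14]. Triangular forms of sparse parity-check matrices were studied in [23], and null vectors spreading along a tree appear in [10].

Section 2 collects the tools. Section 3 proves the lower bound in terms of $\kappa$, and Section 4 constructs a nearly matching preconditioner. The bounds in terms of $m$ are proved in Section 5, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\rho(\cdot)$ is the spectral radius, $\operatorname{cond}(\cdot)$ is the spectral condition number and $e_v$ is a coordinate vector. Index sets used as subscripts denote restrictions. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The set of neighbours of a vertex set $Y$ is $\mathcal N(Y)$.

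## 2. The preconditioned spectrum and trailing blocks

We begin with a form of [1, Theorem 3] that includes multiplicities.

**Lemma 1.** *Let the columns of $Q$ be a basis of $\operatorname{null}(C)$. The eigenvalues of $\mathcal P^{-1}\mathcal B$ are $1$, repeated $n+2l$ times, and those of the pencil $(Q^TMQ,Q^TSQ)$. Hence, if $l<m$ and $K=\kappa_C(M,S)$, then $\rho(\mathcal G)\ge(K-1)/(K+1)$, with equality after a suitable scaling of $S$.*

*Proof.* Extracting the factors $1-\lambda$ and eliminating the first block gives

$$
\det(\mathcal B-\lambda\mathcal P)=(1-\lambda)^{n+2l}\det A\,\det\begin{pmatrix}M-\lambda S&-C^T\\C&0\end{pmatrix}.
$$

The last determinant is a nonzero constant times $\det Q^T(M-\lambda S)Q$. The second claim follows by minimizing $\max|1-t\lambda|$ over $t>0$, where $\lambda$ runs over the eigenvalues of the pencil. ∎

In the lower bounds we number the unknowns in an ordering that attains $\operatorname{fill}(S)$. We write $S=U^TU$ with $U$ upper triangular, and scale $S$ so that

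$$
y^TSy\le y^TMy\le K\,y^TSy\quad\text{on }\operatorname{null}(C),\qquad K=\kappa_C(M,S). \tag{2}
$$

A set $\Gamma=\{s+1,\dots,m\}$ is called *trailing*. The rows of $U$ indexed by $\Gamma$ are the *trailing rows*. They are supported in $\Gamma$.

**Lemma 2.** *Let $\Gamma$ be trailing. Suppose that $\|U_{\Gamma\Gamma}w\|^2\le\varepsilon\|w\|^2$ on a subspace $\mathcal W\subseteq\mathbb R^\Gamma$, and that $y^TMy\ge\mu\|y_\Gamma\|^2$ on a subspace $\mathcal V\subseteq\mathbb R^m$. If $\dim\mathcal W>l+\operatorname{codim}\mathcal V$, then $K\varepsilon\ge\mu$.*

*Proof.* Back substitution extends each $w\in\mathcal W$ linearly to a vector $y$ with $y_\Gamma=w$ and $Uy=0$ outside $\Gamma$. Some $w\ne0$ gives $y\in\mathcal V\cap\operatorname{null}(C)$. For this vector,

$$
\mu\|w\|^2\le y^TMy\le K\|U_{\Gamma\Gamma}w\|^2\le K\varepsilon\|w\|^2. \qquad∎
$$

Fix $d=200$. We use $d$-regular bipartite graphs $G$ with $N$ *checks* and $N$ *variables*. These index the rows and the columns of the biadjacency matrix $W$, respectively. Using a perfect matching, we label them so that $W_{ii}=1$. We recall the following facts.

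**Theorem 1** [5, 12, 21]. *There is $\alpha\in(0,1)$ such that, for any prescribed lower bound on the girth and all sufficiently large $N$, some such graph meets that bound and satisfies*

$$
|\mathcal N(Y)|\ge(d-2)|Y|\quad\text{for every set $Y$ of at most $\alpha N$ checks}, \tag{3}
$$

*and the second singular value of $W$ is at most $3\sqrt d$.*

Indeed, a uniformly random graph has property (3) [12, Theorem 4.16] and the spectral property [5] with probability tending to one. It has the prescribed girth with probability bounded away from zero [21].

For a set $X$ of variables, let $\bar X$ be the smallest superset of $X$ with this property: every check with at least 32 neighbours in $\bar X$ has all its neighbours in $\bar X$. Let $Y(X)$ be the set of those checks. Both $\bar X$ and $Y(X)$ increase with $X$.

**Lemma 3.** *Let $N$ be large and $|X|\le\alpha N$. Then $|Y(X)|\le|X|/30$ and $|\bar X|\le7|X|$. If $|X|\ge5$, then $X$ contains at least $|X|/3$ disjoint pairs $\{v,v'\}$ such that $v$ and $v'$ have the same neighbours in $Y(X)$, and neither carries the label of a check in $Y(X)$.*

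*Proof.* Build $\bar X$ by adding the neighbours of one eligible check at a time. After $t\le\alpha N$ steps, (3) gives $(d-2)t\le|X|+(d-32)t$. The process therefore stops with $t\le|X|/30$, and $|\bar X|\le|X|+168t\le7|X|$.

By (3), at most $2t$ variables have two or more neighbours in $Y(X)$. Discard these from $X$, together with the variables labelled by $Y(X)$. Group the remaining ones by their neighbour in $Y(X)$, with one more group for those having none. Pairing within groups gives at least $(|X|-4t-1)/2\ge|X|/3$ pairs. ∎

We call these the *pairs of $X$*.

## 3. A lower bound in terms of the condition number

All our examples are of the form

$$
A=\operatorname{diag}(I,\delta^{-1}I),\qquad B=(T^T\ \ I),\qquad M=T^TT+\delta I. \tag{4}
$$

**Theorem 2.** *There are absolute constants $c>0$ and $\Delta_0$ with the following property. Given $\kappa\ge2$ and $f\ge2$, there is $\theta=\theta(\kappa,f)\in(0,1)$ such that, for every sufficiently large $m$, there are matrices (4) for which:*

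1. *$B$, $B^T$ and $M$ have at most $\Delta_0$ nonzeros per row, and $\operatorname{cond}(M)\le\kappa$;*
2. *for every full row rank $C$ with $0\le l\le\theta m$ rows and every SPD matrix $S$ with $\operatorname{fill}(S)\le fm$,*

$$
\kappa_C(M,S)\ge\frac{c\,\kappa}{(\log f)^2}.
$$

*In particular, $\rho(\mathcal G)\ge1-2(\log f)^2/(c\kappa)$.*

The idea is that sparse trailing rows cannot distinguish $e_v-e_{v'}$ from a vector of very small energy. We first construct $T$.

Set

$$
R=\max\{\lceil301/\alpha\rceil,\lceil4\log_2f\rceil\},\qquad \delta=\frac{d^2}{\kappa-1},\qquad L=\max\{R,\lceil d/\delta\rceil\}.
$$

Take $G$ from Theorem 1 with $N=m$ large and girth greater than $4L+2$. Let $r$ be the least even integer with $(d-1)^r\ge R$. Choose a maximal set of checks with mutual distances greater than $2r$. The spheres of radius $r$ around them are disjoint and contain at least $R$ checks each. We can therefore enlarge the set to a set $Z$ of exactly $\lfloor N/R\rfloor$ checks.

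Let $T$ be $W$ with the rows in $Z$ deleted. Since $\|T\|\le d$, statement 1 holds with $\Delta_0=d^2$.

We need one property of $Z$. Suppose that a non-backtracking walk stands at a check. Continue it for $2r+2$ steps, append a path of length at most $2r$ to $Z$, and cancel any backtracking. This yields a valid continuation that reaches $Z$ in at most $4r+2$ steps. Thus, whatever its past, the uniform non-backtracking walk satisfies

$$
\mathbb E(\text{time to reach }Z)\le(4r+2)(d-1)^{4r+2}\lesssim R^5. \tag{5}
$$

In the next two lemmas, $\Gamma$ is any set of $\lceil300N/R\rceil$ variables. Note that $|\Gamma|\le301N/R\le\alpha N$.

**Lemma 4.** *There is a subspace $\mathcal V$ of codimension at most $6N/R$ on which $\|y_\Gamma\|^2\le1204R\,\|Ty\|^2$.*

*Proof.* Put $M_1=W^TW+R^{-2}I$ and fix a variable $v$. For $1\le t\le R$, give each check $i$ at distance $2t-1$ from $v$ the value

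$$
z_i=\frac{(-1)^{t-1}}{d(d-1)^{t-1}}\Big(1-\frac{t-1}R\Big),
$$

and let $z$ vanish elsewhere. There are $d(d-1)^{2t-2}$ such checks, so $\|z\|^2\le R/d$.

The vector $e_v-W^Tz$ has entries of modulus $1/(Rd(d-1)^{t-1})$ at the $d(d-1)^{2t-1}$ variables at distance $2t$, for $1\le t\le R$. It vanishes elsewhere, so its squared norm is at most $1/R$. Applying the Cauchy–Schwarz inequality to

$$
y_v=z^TWy+(e_v-W^Tz)^Ty
$$

gives $y_v^2\le2R\,y^TM_1y$. That is, $(M_1^{-1})_{vv}\le2R$.

It follows that $W^TW$ has at most $4N/R$ eigenvalues below $R^{-2}$. On the orthogonal complement of their eigenvectors, $y^TM_1y\le2\|Wy\|^2$.

The eigenvalues of the form $\|y_\Gamma\|^2$ relative to $M_1$ sum to at most $2R|\Gamma|\le602N$. Hence $\|y_\Gamma\|^2\le602R\,y^TM_1y$ on a subspace of codimension at most $N/R$.

Finally, $|Z|\le N/R$ further conditions ensure $\|Wy\|=\|Ty\|$. Intersect the three subspaces. ∎

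**Lemma 5.** *There is $F:\Gamma\to[0,\infty)$ with $\sum_{v\in\Gamma}F(v)\lesssim R|\Gamma|$ and the following property. For every $X\subseteq\Gamma$ and $v\in X$, there is a vector $x^v$, supported within distance $2L$ of $v$ and equal to $e_v$ on $X$, such that*

$$
\|Tx^v-\chi_v\|^2+\delta\|x^v\|^2\lesssim\delta\big(F(v)+R^52^{-R}|X|\big).
$$

*Here $\chi_v$ is the indicator of the neighbours of $v$ in $Y(X)\setminus Z$.*

*Proof. Construction.* Regard the ball around $v$ as a rooted tree, and say that variables at distance $2t$ have level $t$. Give $v$ the value 1. Suppose that a variable has received a value $a$ and has a child check $i\notin Y(X)\cup Z$. Divide $-a$ equally among the children of $i$ outside $\bar X$. There are at least $d-32$ of them, and exactly $d-1$ if $i\notin\mathcal N(\bar X)$. All other variables get the value zero.

Let $\mathcal E_t$ be the sum of the squared values at level $t$, and let $\mathcal E=\sum_{t=0}^L\mathcal E_t$. Define $x^v$ by stopping at a level $1\le t\le L$ with $\mathcal E_t\le\mathcal E/L$.

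Then $x^v=e_v$ on $\bar X$. The vector $Tx^v-\chi_v$ is supported on the child checks of the last level, and its squared norm is at most $d\mathcal E/L\le\delta\mathcal E$. Since $\|x^v\|^2\le\mathcal E$, it remains to bound $\mathcal E$.

*Dependence on $X$.* Let $i_1,i_2,\dots$ be the checks visited by the uniform non-backtracking walk from $v$. Put $\phi=0$ on $Z$, $\phi=2$ on $\mathcal N(\bar X)\setminus Z$, and $\phi=1$ elsewhere. There are $d(d-1)^{2t-1}$ paths to level $t$, and $(d-1)^2\le2(d-32)^2$. Therefore

$$
\mathcal E_t\le2\,\mathbb E_v\prod_{s\le t}\phi(i_s).
$$

Define

$$
\psi_s=\begin{cases}1+\mathbf 1_{\mathcal N(\bar\Gamma)},&s\le R,\\1-\mathbf 1_Z,&s>R,\end{cases}
\qquad F(v)=\sum_{t\ge0}\mathbb E_v\prod_{s\le t}\psi_s(i_s).
$$

This function does not depend on $X$. Paths that avoid $\mathcal N(\bar X)$ after time $R$ contribute at most $2F(v)$ to $\mathcal E$.

Classify the other paths by the time $s>R$ of their last visit to $\mathcal N(\bar X)$. Such a path has weight at most $2^s$, and weight zero if it meets $Z$. By the girth condition, a given check is visited at time $s\le L$ with probability at most $4^{-s}$. Also, $|\mathcal N(\bar X)|\le7d|X|$. Summing over the remaining length by (5), these paths contribute

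$$
\lesssim\sum_{s>R}2^s4^{-s}|X|R^5=R^52^{-R}|X|.
$$

*The average of $F$.* We use a spectral argument of the kind familiar from expander walks [9]. Equip the edges of $G$ with the uniform probability measure. The state at time $s$ is the edge by which the walk enters $i_s$.

Densities evolve by a product $P$ of two operators $(d\Pi-I)/(d-1)$. In one, $\Pi$ averages over the edges at a check, and in the other over the edges at a variable. The operator $P$ preserves constants and means. On functions of mean zero, its $L^2$ norm is at most $3/\sqrt d+2/(d-1)<1/4$.

Choose $v$ uniformly in $\Gamma$, let $h_1$ be the density of the first state, and put $h_{s+1}=P(\psi_sh_s)$. Let $a_s$ be the mean of $h_s$, and let $b_s=\|h_s-a_s\|_{L^2}$. The average of $F$ is $\sum_{s\ge1}a_s$. Initially, $a_1=1$ and $b_1^2\le N/|\Gamma|$.

The proportion of checks in $\mathcal N(\bar\Gamma)$ is at most $\nu=7d|\Gamma|/N\lesssim1/R$. For $s\le R$,

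$$
a_{s+1}\le(1+\nu)a_s+\sqrt\nu\,b_s,\qquad b_{s+1}\le\tfrac14(\sqrt\nu\,a_s+2b_s).
$$

Thus $a_s+2\sqrt\nu\,b_s$ grows by a factor of at most $1+2\nu$ per step. It remains bounded by an absolute constant up to $s=R+1$.

For $s>R$, put $\beta=|Z|/N$, so that $1/(2R)\le\beta\le\min\{\nu,1/2\}$. Then

$$
a_{s+1}\le(1-\beta)a_s+\sqrt\beta\,b_s,\qquad b_{s+1}\le\tfrac14(\sqrt\beta\,a_s+b_s).
$$

Now $a_s+2\sqrt\beta\,b_s$ is multiplied by at most $1-\beta/2$ per step. Hence $\sum_sa_s\lesssim R$. ∎

*Proof of Theorem 2.* Assume (2), and let $\Gamma$ be the trailing set of size $\lceil300N/R\rceil$. It has $j\ge|\Gamma|/3\ge100N/R$ pairs. For the $a$th pair $\{v,v'\}$, put $w_a=e_v-e_{v'}$.

Call a trailing row *light* if it has at most $fR$ nonzeros, and *heavy* otherwise. There are at most $N/R$ heavy rows. Let $\mathcal U_a$ be the set of light rows whose support meets the $a$th pair. Let $X_a\subseteq\Gamma$ be the union of their supports and the pair itself. Since $U$ has at most $fN$ nonzeros,

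$$
\sum_a|X_a|\le2j+fN\cdot fR\le j(2+f^2R^2). \tag{6}
$$

Apply Lemma 5 with $X=X_a$, and put $x_a=x^v-x^{v'}$. We have $\chi_v=\chi_{v'}$, because $Y(X_a)\subseteq Y(\Gamma)$. From (6) and $f^2\le2^{R/2}$ we obtain

$$
\sum_ax_a^TMx_a\lesssim\delta Rj. \tag{7}
$$

Moreover, $x_a=w_a$ on $X_a$, so

$$
q_a:=\sum_{u\text{ light}}(u^Tw_a)^2=\sum_{u\in\mathcal U_a}(u^Tx_a)^2.
$$

Call $a$ *good* if $q_a\le x_a^TMx_a$. If $l=0$, every index is good by (2). We claim that, for small $\theta$, at least half are good whenever $l\le\theta N$.

Join $a\ne b$ if the support of $x_b$ meets $X_a\cup\operatorname{supp}(Mx_a)$, or conversely. With $D_1=2d^{2L+3}$, each variable lies in the support of at most $D_1$ vectors $x_b$, and $|\operatorname{supp}(Mx_a)|\le D_1$. By (6), this graph has at most $D_2j$ edges, where $D_2=D_1(D_1+2+f^2R^2)$.

If more than $j/2$ indices are not good, Turán's theorem gives an independent set of at least $j/(8D_2+2)$ of them. On this set the families $\mathcal U_a$ are disjoint. Every nontrivial combination $x=\sum t_ax_a$ over the set satisfies

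$$
x^TSx\ge\sum t_a^2q_a>\sum t_a^2\,x_a^TMx_a=x^TMx.
$$

By (2), no such $x$ lies in $\operatorname{null}(C)$, so the set has at most $l$ elements. This is impossible for $\theta=1/(R(8D_2+2))$, which proves the claim.

The good vectors $w_a$ are orthogonal and span a space of dimension at least $j/2$. By (7), the form $\sum_{u\text{ light}}(u^Tw)^2$ has trace $\lesssim\delta Rj$ on that space. It is therefore $\lesssim\delta R\|w\|^2$ on a subspace of dimension at least $j/4$. Requiring the heavy rows to annihilate $w$ leaves a space $\mathcal W$ with

$$
\dim\mathcal W\ge24N/R,\qquad\|U_{\Gamma\Gamma}w\|^2\lesssim\delta R\|w\|^2\quad(w\in\mathcal W).
$$

Since $l\le N/R$, Lemmas 2 and 4 give $K\gtrsim1/(\delta R^2)\gtrsim\kappa/(\log f)^2$. The bound on $\rho(\mathcal G)$ follows from Lemma 1. ∎

**Remark 1.** Some restriction on $l$ is necessary. If $C$ is square, as in the first example of [1], Lemma 1 shows that every eigenvalue of $\mathcal P^{-1}\mathcal B$ equals 1, whatever $S$ is.

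## 4. Construction of a nearly matching preconditioner

The construction combines a diagonal shift [19] with polynomial approximation of inverses [6]. As in [17], we repeatedly eliminate a block that is close to diagonal. The following paving theorem supplies such blocks without diagonal dominance.

**Theorem 3** [20, Theorem 6.1]. *Let $E$ be symmetric with zero diagonal, and let $0<\varepsilon<1$. Its index set can be partitioned into at most $\lceil(6/\varepsilon)^4\rceil$ sets $J$ with $\|E_{JJ}\|\le\varepsilon\|E\|$.*

**Theorem 4.** *Let $M$ be SPD of order $m$, with at most $\Delta$ nonzeros per row and $\operatorname{cond}(M)\le\kappa$. Let $4\le K\le\kappa$ and $g=\kappa/K$. There is an SPD matrix $S$ such that $\kappa_C(M,S)\le K$ for every $C$ with $0\le l<m$, and*

$$
\operatorname{fill}(S)\le m\exp\big(c_\Delta\sqrt g\,\log(2g)\big),
$$

*where $c_\Delta$ depends only on $\Delta$.*

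*Proof.* Scale $M$ to have spectrum in $[1/\kappa,1]$. Put $\sigma=1/(8g)$ and $\tilde M=(M+2\sigma I)/(1+2\sigma)$. The spectrum of $\tilde M$ lies in $[\sigma,1]$, and the pencil $(M,\tilde M)$ has condition number at most $1+K/4\le K/2$. It suffices to approximate $\tilde M$ with condition number 2.

Eliminate index sets $J_1,J_2,\dots$ in turn. At each stage, apply Theorem 3 with $\varepsilon=\sigma/10$ to the off-diagonal part of the current Schur complement, which has norm at most 1. Let $J_s$ be the largest set obtained. With $r=\lceil(60/\sigma)^4\rceil$, we have $|J_s|\le me^{-(s-1)/r}$.

This gives $\tilde M=VDV^T$, where $V$ is block lower triangular with identity diagonal blocks, and $D$ is block diagonal with spectrum in $[\sigma,1]$. The diagonal part $\hat D$ of $D$ satisfies $0.9D\preceq\hat D\preceq1.1D$.

Let $I_s=J_1\cup\dots\cup J_s$. The part of the $s$th block column of $V$ below its diagonal block is

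$$
\tilde M_{I_s^c,I_s}\big((\tilde M_{I_s,I_s})^{-1}\big)_{I_s,J_s}.
$$

Replace the inverse by a polynomial in $\tilde M_{I_s,I_s}$ with error at most $\sqrt\sigma/(20s)$. Chebyshev approximation achieves this with degree $\lesssim\sigma^{-1/2}\log(s/\sigma)$. The resulting unit lower triangular matrix $\hat V$ satisfies

$$
\|\hat V-V\|\le\frac{\sqrt\sigma}{20}\Big(\sum_ss^{-2}\Big)^{1/2}\le0.07\sqrt\sigma.
$$

For $S=\hat V\hat D\hat V^T$, the ratio $(y^TSy/y^T\tilde My)^{1/2}$ therefore lies between $\sqrt{0.9}-0.07$ and $\sqrt{1.1}+0.07$. The corresponding condition number is less than 2.

A polynomial of degree $t$ produces at most $\Delta^{t+1}$ nonzeros per column. Hence, for some $p\ge1$ with $p=O_\Delta(\sigma^{-1/2})$,

$$
\frac{\operatorname{fill}(S)}m\le\sum_{s\ge1}e^{-(s-1)/r}(s/\sigma)^p\le\exp\big(O(p\log(pr/\sigma))\big).
$$

This is the stated bound. ∎

Let $\Phi_\Delta(\kappa,K)$ be the supremum, over all $m$ and all $M$ as in Theorem 4, of the least $\operatorname{fill}(S)/m$ for which $S^{-1}M$ has spectral condition number at most $K$.

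**Corollary 1.** *For $\Delta\ge\Delta_0$, $4\le K\le\kappa$ and $g=\kappa/K$,*

$$
\tfrac12\exp(c_0\sqrt g)\le\Phi_\Delta(\kappa,K)\le\exp\big(c_\Delta\sqrt g\log(2g)\big),
$$

*where $c_0>0$ is absolute.*

*Proof.* The upper bound is Theorem 4. For the lower bound, apply Theorem 2 with $l=0$ and $\log f=\frac12\sqrt{cg}$. If this $f$ is less than 2, use $\Phi_\Delta\ge1$. ∎

**Remark 2.** The usual bound on the number of conjugate gradient steps is proportional to $\sqrt K$. In the worst case, improving this bound by a factor $t$ through incomplete Cholesky factorization multiplies the work per step by $e^{\Omega(t)}$. Theorem 4 is an existence result. It counts neither the setup cost nor the factor of $CS^{-1}C^T$.

## 5. Lower bounds in terms of the dimension

Theorem 2 takes $m$ much larger than $f$. A second construction reaches the fill of complete factorization.

**Theorem 5.** *There are absolute constants $c,c'>0$ and two infinite families of integer matrices $T$, with uniformly bounded absolute row and column sums, such that the following holds. Let $0<\delta\le1$ and define $M$, of order $m$, by (4). Then $1/\delta\le\operatorname{cond}(M)\lesssim1/\delta$. Let $C$ have full row rank with $0\le l<m$, and let $S$ be SPD with*

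$$
\kappa_C(M,S)<m^{-c'}/\delta.
$$

*(a) For the first family, $\operatorname{fill}(S)\ge cm^2/(l+1)$.*

*(b) For the second family, $\operatorname{fill}(S)\ge cm^{4/3}/(l+1)$. Here each node of a $p\times p\times p$ grid carries the same bounded number of unknowns, and $M$ couples only unknowns at equal or adjacent nodes.*

We need a second expander. For large $N$, there is a zero–one matrix $W'\in\mathbb R^{N\times k}$ with $k\le\alpha N/20$, with 48 ones per row and with bounded column sums, such that

$$
\text{any $t\le2\tau N$ rows meet at least $46t$ columns.} \tag{8}
$$

Here $\tau>0$ is absolute. To see this, start with $k_0=\lfloor\alpha N/40\rfloor$ columns and choose the rows independently at random. The probability that (8) fails for a given $t$ is at most

$$
\binom Nt2^{48t}(96t/k_0)^{2t}\le\big(O(t/N)\big)^t.
$$

These probabilities sum to less than 1 for small $\tau$. Then split the columns into pieces with at most $\lceil48N/k_0\rceil$ ones. This preserves (8) and at most doubles the number of columns.

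By [4, Theorem 1], property (8) implies

$$
\|W'^Tz\|_1\ge44\|z\|_1\quad\text{whenever $z$ has at most $2\tau N$ nonzeros.} \tag{9}
$$

With $W$ from Theorem 1, put

$$
H_0=W+(2d-1)I,\qquad H=(H_0\ \ W').
$$

The next lemma says that a sparse vector close to the row space of $H$ takes almost equal values on a pair.

**Lemma 6.** *There is an absolute $\eta\in(0,1)$ such that the following holds for large $N$. Let $X$ be a set of at most $\alpha N$ variables of $G$, and let $\{v,v'\}$ be one of its pairs. Suppose that $\xi=H^Tz+\zeta$ has at most $\eta N$ nonzeros, and that those among its first $N$ coordinates lie in $X$. Then*

$$
|\xi_v-\xi_{v'}|\le N^{O(1)}\|\zeta\|_1.
$$

*Proof.* Take $\eta=\min\{\alpha,\tau\}/(10d)$.

*Step 1: $z$ is close to a sparse vector.* Start with the set $X_1$ of columns of $W'$ on which $\xi$ is nonzero, and with $Y_1=\emptyset$. While a row outside $Y_1$ has at least 24 ones in $X_1$, add that row to $Y_1$ and its columns to $X_1$. After $t\le2\tau N$ steps, (8) gives $46t\le\eta N+24t$. The process thus ends with $|Y_1|\le\eta N$.

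Let $z^*$ be $z$ with the entries in $Y_1$ set to zero. On the columns of $W'$ outside $X_1$, the vector $W'^Tz^*$ agrees with $-\zeta$.

Following [4], order the entries of $z^*$ by decreasing modulus and divide them into blocks $\Sigma_0,\Sigma_1,\dots$ of size $t=\lfloor\tau N\rfloor$, the last possibly smaller. Let $\Omega$ be the set of columns of $W'$ met by the rows in $\Sigma_0$. By (8), the rows of each later block have at most $4t$ ones in $\Omega$. Each entry in $\Sigma_s$ has modulus at most $\|z^*_{\Sigma_{s-1}}\|_1/t$. The later blocks therefore contribute at most $4\|z^*\|_1$ on $\Omega$.

Rows outside $Y_1$ have fewer than 24 ones in $X_1$. Applying (9) to the first block and restricting to $\Omega\setminus X_1$, we obtain

$$
\|\zeta\|_1\ge(44-24)\|z^*_{\Sigma_0}\|_1-4\|z^*\|_1. \tag{10}
$$

Let $J$ consist of the variables of $G$ at which $\xi$ is nonzero, together with the neighbours of $Y_1$ in $G$. Then $|J|\le(d+1)\eta N\le t$. Outside $J$, the vector $H_0^Tz^*$ agrees with $-\zeta$. Each row of $H_0$ has diagonal entry $2d$ and $d-1$ further entries equal to 1. Hence

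$$
2d\|z^*_{J^c}\|_1\le d\|z^*\|_1+\|\zeta\|_1.
$$

Together with (10) and $\|z^*_J\|_1\le\|z^*_{\Sigma_0}\|_1$, this gives

$$
\|z^*\|_1\le\big(\tfrac12+\tfrac15\big)\|z^*\|_1+\tfrac1{10}\|\zeta\|_1.
$$

In particular, $\|z^*\|_1\le\|\zeta\|_1$.

*Step 2: $z$ is small outside $Y=Y(X)$.* Let $Y'\subseteq Y_1\setminus Y$. By (3), at least $(d-4)|Y'|$ variables have exactly one neighbour in $Y'$. At most $31|Y'|$ of them lie in $\bar X$. So at least half of the checks in $Y'$ have such a neighbour outside $\bar X$.

At these variables $\xi$ vanishes, and no check in $Y$ is adjacent to them. The row sums of $H_0$ are less than $3d$. The corresponding equations of $\xi=H^Tz+\zeta$ therefore bound the sum of $|z_i|$ over these checks by

$$
\|\zeta\|_1+3d\,\|z_{(Y\cup Y')^c}\|_1.
$$

Start from $Y'=Y_1\setminus Y$, remove these checks, and repeat. The quantity $\|\zeta\|_1+\|z_{(Y\cup Y')^c}\|_1$ is initially at most $2\|\zeta\|_1$. It grows by a factor of at most $3d+1$ in each of at most $1+\log_2N$ rounds. Thus $\|z_{Y^c}\|_1\le N^{O(1)}\|\zeta\|_1$.

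By Lemma 3, $H(e_v-e_{v'})$ vanishes on $Y$. Consequently $|\xi_v-\xi_{v'}|\le2d\|z_{Y^c}\|_1+\|\zeta\|_1$. ∎

*Proof of Theorem 5. The two families.* For (a), take $T=H$, $m=N+k$ and $E=I$.

For (b), let $\Delta_1$ bound the number of nonzeros in each row and column of $H$. Put $p'=\lceil\sqrt{2N}\rceil$ and $p=2\Delta_1p'+1$. Place the columns of $H$ at distinct nodes of $\{1,\dots,p'\}^2\times\{1\}$, and do the same for its rows.

For a nonzero whose column is at $(a,b,1)$ and whose row is at $(a',b',1)$, use the axis-parallel walk

$$
(a,b,1)\to(a,b,h)\to(a',b,h)\to(a',b',h)\to(a',b',1).
$$

Choose the heights $h\in\{2,\dots,p\}$ greedily, so that walks with the same $b$ or the same $a'$ have different heights. Each node is then entered at most $2\Delta_1+2$ times.

Each column of $H$ has an *original* unknown at its node. At every step of a walk, introduce a new copy of that unknown, and a row of $T$ that subtracts the preceding copy from it. Include each row of $H$ in $T$, applied to the last copies. Finally, fill every node up to $2\Delta_1+3$ unknowns with dummy unknowns, each having a unit row in $T$. Then $M$ has the required pattern and $N\le m\lesssim N^{3/2}$. Let $E$ be the matrix that assigns to each original unknown and its copies the same value, and to each dummy the value zero.

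In both cases $TEx=0$ whenever $Hx=0$. Thus $T$ has a null vector, and the bounds on $\operatorname{cond}(M)$ follow.

Let $\mathcal V$ be the subspace, of codimension $k$, on which the last $k$ original unknowns vanish. For $y\in\mathcal V$, let $x$ be the vector of its original unknowns. Summing along the walks gives $\|y-Ex\|_\infty\le\|Ty\|_1$. Also $(d-1)\|x\|\le\|Hx\|=\|TEx\|$. Since $\|T\|\lesssim1$, it follows that

$$
y^TMy\ge m^{-O(1)}\|y\|^2\quad\text{on }\mathcal V. \tag{11}
$$

*The trailing rows.* Assume (2), and suppose that

$$
\operatorname{fill}(S)\le\frac{\alpha\eta N^2}{20(l+1)}. \tag{12}
$$

It suffices to show that $K\ge m^{-O(1)}/\delta$. Since $\operatorname{fill}(S)\ge N$, we have $l\le\alpha N/20$.

Choose a trailing set $\Gamma$ in which exactly $\lfloor\alpha N\rfloor$ distinct variables of $G$ occur, as originals or as copies. Let $X$ be the set of these variables. Its pairs give at least $\alpha N/4$ vectors

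$$
w_a=\big(E(e_v-e_{v'})\big)_\Gamma.
$$

These vectors have disjoint supports and norm at least 1. Call a trailing row light if it has at most $\eta N/(l+1)$ nonzeros. By (12), at most $\alpha N/20$ trailing rows are heavy.

For a light row $u$, write

$$
E^Tu=H^Tz_u+E^TC^T\lambda_u+\zeta_u,
$$

where $\zeta_u$ is the orthogonal projection of $E^Tu$ onto $\operatorname{null}(H)\cap\operatorname{null}(CE)$. The vector $y=E\zeta_u$ satisfies $Cy=0$ and $Ty=0$. By (2),

$$
\|\zeta_u\|^2=u^Ty\le(y^TSy)^{1/2}\le\sqrt\delta\,\|y\|\le\sqrt{\delta m}\,\|\zeta_u\|.
$$

Choose at most $l$ light rows $u_i$ whose vectors $\lambda_{u_i}$ form a basis of maximal volume for the span of all the $\lambda_u$. By Cramer's rule, each $\lambda_u$ equals $\sum_it_i\lambda_{u_i}$ with $|t_i|\le1$. For $\tilde u=u-\sum_it_iu_i$, the vector $E^T\tilde u$ satisfies the hypotheses of Lemma 6 with $\|\zeta\|\le(l+1)\sqrt{\delta m}$. Hence

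$$
|\tilde u^Tw_a|\le m^{O(1)}\sqrt\delta\quad\text{for every }a.
$$

Let $\mathcal W$ consist of the combinations of the $w_a$ that are annihilated by the heavy rows and by the rows $u_i$. On $\mathcal W$ we have $u^Tw=\tilde u^Tw$ for every light row, so

$$
\|U_{\Gamma\Gamma}w\|^2\le m^{O(1)}\delta\|w\|^2.
$$

Moreover, $\dim\mathcal W\ge3\alpha N/20>l+k$. Lemma 2 and (11) now give $K\ge m^{-O(1)}/\delta$. Since $N^2\gtrsim m^2$ in (a) and $N^2\gtrsim m^{4/3}$ in (b), the theorem follows. ∎

**Remark 3.** Fix $0<\varepsilon<1$ and take $\delta=m^{-c'/\varepsilon}$. Then $\operatorname{cond}(M)$ is polynomial in $m$. Below the stated fill, every $S$ leaves a condition number $\gtrsim\operatorname{cond}(M)^{1-\varepsilon}$. For bounded $l$ both fill bounds are sharp, because $S=M$ has fill $O(m^2)$ in (a) and, by nested dissection [8, 18], $O(m^{4/3})$ in (b).

**Remark 4.** The algorithm in [1] also factors $A$ and $CS^{-1}C^T$. Either can be one of the matrices $T^TT+\delta I$ above. For the second, take $A=B=S=I$ and $C=(T^T\ \ \sqrt\delta I)$. The case $l=0$ of Theorems 2 and 5 thus limits incomplete factorization of these blocks as well.

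## 6. Conclusions

For SPD matrices with a sufficiently large fixed bound on the nonzeros per row, we determined the worst-case trade-off between Cholesky fill and condition number, up to a logarithm in the exponent. For general sparse matrices, and for three-dimensional grids with a bounded number of unknowns per node, a bounded preconditioned condition number can require the full order of fill of a direct method. In particular, no rule that selects $S$ with linear fill makes the stationary method of [1] converge uniformly on all sparse problems (1).

The results do not cover preconditioners that are applied by other means, such as multigrid cycles, and they do not exclude fast Krylov convergence caused by eigenvalue clustering. It remains open whether the logarithm in Theorem 4 is needed, and whether two-dimensional grids can require fill of order $m\log m$.
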